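# A DICHOTOMY FOR ESTIMATING COMPARISONS BETWEEN PRODUCT DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Total variation distance and statistical similarity are both obtained by applying a fixed function to the probabilities of an outcome and summing over all outcomes. Both admit a fully polynomial-time deterministic approximation scheme (FPTAS) for product distributions. We ask which other functions have this property. We answer this question for every formula that is built from monomials and truncated differences of two monomials by addition, multiplication, division, minima, maxima, and zero tests. Either the sum admits an FPTAS, even for Markov chains, or it is NP-hard to approximate within an exponential factor, even for products of Bernoulli trials. A decidable geometric condition separates the two cases. We make this condition explicit for all unions of regions in the Venn diagram of several distributions. For instance, the symmetric difference is always approximable, while the expected margin of the Bayes classifier is approximable for four classes and NP-hard for five. We also characterize the events whose probability and complementary probability are both approximable.

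## 1 INTRODUCTION

Let $P$ and $Q$ be distributions over a finite set, and write $a_+:=\max(a,0)$. Their total variation distance and their statistical similarity are
$$d_{\mathrm{TV}}(P,Q)=\sum_x (P(x)-Q(x))_+ \qquad\text{and}\qquad s_{\mathrm{TV}}(P,Q)=\sum_x\min(P(x),Q(x)).$$
Both are instances of the sum
$$\sum_x F\big(c_1P_1(x),\dots,c_kP_k(x)\big), \tag{1}$$
where $F$ is a fixed nonnegative function, the $P_i$ are distributions, and the $c_i$ are positive scalars that act as priors or thresholds.

Many other quantities have this form. Suppose that a class $i$ is drawn with prior probability $c_i$ and that we observe $x\sim P_i$. The error of the Bayes classifier, its expected posterior margin, and the entries of its confusion matrix are all given by such sums. So is the problem #MinPMFAtLeast of Anonymous (n.d.), which asks for the number of $x$ with $\min(P(x),Q(x))\ge C$.

For product distributions, computing $d_{\mathrm{TV}}$ exactly is #P-hard (Bhattacharyya et al., 2023), so one looks for multiplicative approximations. These have been found one function at a time. There is an FPTAS for $d_{\mathrm{TV}}$ (Feng et al., 2024) and another for $s_{\mathrm{TV}}$ (Bhattacharyya et al., 2025). The second needs its own proof, because approximating $f$ does not approximate $1-f$. On the other hand, #MinPMFAtLeast looks very similar and is NP-hard to approximate (Remark 12). We are led to the following question:

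*For which functions $F$ can the sum (1) be multiplicatively approximated when $P_1,\dots,P_k$ are product distributions?*

### 1.1 OUR RESULTS

A *point* is a vector $y\in\mathbb Q_{>0}^k$. Points are multiplied, divided, and raised to powers coordinatewise. A *monomial* is a function $\varphi(y)=c\prod_i y_i^{\alpha_i}$ with $c\in\mathbb Q_{>0}$ and $\alpha\in\mathbb Z^k$.

A *comparison formula* has leaves of the form $\varphi$, $(\varphi-1)_+$, or $(1-\varphi)_+$, where $\varphi$ is a monomial. Its gates are $+$, $\times$, $\div$, $\min$, $\max$, and the zero test $a\mapsto\mathbf 1[a=0]$. We set $a/0:=0$. Such formulas can express $(\varphi-\psi)_+$, $|\varphi-\psi|$, and $\mathbf 1[\varphi\le\psi]$ for any monomials $\varphi,\psi$, as well as order statistics and all Boolean combinations of comparisons.

For a fixed comparison formula $F$, let $\mathrm{Sum}_F$ be the problem of computing (1). The input consists of positive rationals $c_1,\dots,c_k$ and product distributions over $n$ finite-valued variables, given by positive rational marginals.

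A *$K$-spike* of $F$ is a pair of points $(y,v)$ such that $|\ln v_i|\le 1/K$ for all $i$, and
$$F(yv^t)<F(y)/K\qquad\text{for all integers } t \text{ with } 0<|t|\le K.$$
Thus a spike is an isolated peak of $F$ on a finely spaced geometric progression. We call $F$ *spiky* if it has a $K$-spike for every $K$. Our main result is that spikes are the only obstacle to approximation.

**Theorem 1.** *Let $F$ be a comparison formula. If $F$ is not spiky, then $\mathrm{Sum}_F$ has an FPTAS. If $F$ is spiky, then $\mathrm{Sum}_F$ is NP-hard to approximate. Given $F$, it is decidable which case holds.*

For example, $\min(y_1,y_2)$ is not spiky, since it barely changes under a small step. Neither is $(y_1-y_2)_+$, since one of the steps $v$ and $v^{-1}$ does not decrease $y_1/y_2$. In contrast, $\mathbf 1[\min(y_1,y_2)\ge1]$ has spikes at $y=(1,1)$, with $v=(1+\theta,1/(1+\theta))$ and $\theta$ small.

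We prove both sides in a stronger form. Let $\mathrm{PathSum}_F$ be the following problem. We are given a layered directed multigraph with one source and one sink, whose edges are labeled by points. The label of a path is the product of the labels of its edges. We must sum $F$ over the labels of all source-to-sink paths. One node per layer gives $\mathrm{Sum}_F$. One node per state in each layer gives (1) for Markov chains with positive initial and transition probabilities.

**Proposition 2.** *If $F$ is spiky, then for every constant $c$ it is NP-hard to approximate $\mathrm{Sum}_F$ within a factor of $2^{n^c}$. This holds even for products of Bernoulli trials with parameters in $[1/3,2/3]$.*

**Proposition 3.** *If $F$ is not spiky, then $\mathrm{PathSum}_F$ has an FPTAS.*

We next make the criterion explicit for two natural families. First, consider the Venn diagram of the $k$ sets $\{(x,h):0<h\le c_iP_i(x)\}$. For a family $\mathcal F$ of nonempty subsets of $[k]:=\{1,\dots,k\}$, let
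$$F_{\mathcal F}(y):=\sum_{T\in\mathcal F}g_T(y),\qquad g_T(y):=\Big(\min_{i\in T}y_i-\max_{j\notin T}y_j\Big)_+,$$
where an empty maximum is $0$. This is a comparison formula. The corresponding sum (1) is the total area of the regions indexed by $\mathcal F$, and we call it the *area of $\mathcal F$*. For two distributions and $c_1=c_2=1$, the three regions have areas $d_{\mathrm{TV}}$, $s_{\mathrm{TV}}$, and $d_{\mathrm{TV}}$.

An *obstruction* for $\mathcal F$ consists of disjoint nonempty subsets of $[k]$ called *blocks*, two linear orders on the blocks, and a set $S\in\mathcal F$ that is a union of blocks, subject to three conditions.

- **(O1)** No initial segment of either order has its union in $\mathcal F$.
- **(O2)** No block outside $S$ precedes the same block of $S$ in both orders.
- **(O3)** Every collection of at least two blocks splits into two nonempty parts such that, in each order, one part comes entirely before the other.

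**Theorem 4.** *The area of $\mathcal F$ has an FPTAS if $\mathcal F$ has no obstruction, and is NP-hard to approximate otherwise.*

**Corollary 5.** *Fix $k$.*

1. *The area covered by a number of sets that is not divisible by a fixed $r$ has an FPTAS. For $r=2$ this is the symmetric difference.*
2. *The area covered by exactly $t$ sets has an FPTAS if $t=k$, or if $k\le4$ and $t\in\{1,k-1\}$. For all other $t\in[k]$ it is NP-hard to approximate.*
3. *If $k\ge3$, then every single region except the common intersection is NP-hard to approximate.*

For $t=1$, the area in item 2 is the expected gap between the two largest posterior probabilities.

The second family concerns the question, raised by Anonymous (n.d.), of when $f$ and $1-f$ are both approximable. An *event* $E$ is a Boolean combination of comparisons between monomials with coefficient $1$. Its *probability* is $\Pr_{x\sim P_1}[(c_iP_i(x))_i\in E]$. We call $E$ *lexicographic* if there are monomials $\psi_1,\dots,\psi_r$ with coefficient $1$, possibly none, with the following property. If $j$ is the first index with $\psi_j(y)\neq1$, then $y\in E$ exactly when $\psi_j(y)>1$. Membership is the same for all $y$ that have no such index. So a lexicographic event is a single comparison together with rules for breaking ties.

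**Theorem 6.** *If $E$ is lexicographic, then the probabilities of $E$ and of its complement both have an FPTAS. Otherwise at least one of them is NP-hard to approximate.*

**Corollary 7.** *Fix $k\ge3$ and $i,j\in[k]$. Let $M_{ij}$ be the probability that the Bayes classifier outputs $j$ on $x\sim P_i$, with ties broken by index. Then $1-M_{ij}$ has an FPTAS, while $M_{ij}$ is NP-hard to approximate.*

### 1.2 RELATED WORK

Feng et al. (2023) gave a randomized approximation scheme for $d_{\mathrm{TV}}$ between product distributions. The deterministic schemes of Feng et al. (2024) and Bhattacharyya et al. (2025) sparsify a single likelihood ratio. Counting under one linear inequality has an FPTAS (Gopalan et al., 2010; Štefankovič et al., 2012). The closest earlier classification is that of Abo Khamis et al. (2020), who gave approximation schemes for aggregate queries under one additive inequality and proved NP-hardness for two. Theorem 1 shows that the number of comparisons is not the deciding factor. The symmetric difference involves all $\binom k2$ comparisons and is tractable. To our knowledge, no dichotomy for the sums (1) was known.

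Anonymous (n.d.) approached $s_{\mathrm{TV}}$ through #MinPMFAtLeast and multidimensional #MaskedKnapsack, and stated an FPTAS for the latter. That statement would imply $\mathsf P=\mathsf{NP}$, because two constraints with equal weights and complementary masks encode Subset Sum. The FPTAS for $s_{\mathrm{TV}}$ in Bhattacharyya et al. (2025) does not depend on it.

Recent work treats the distance between mixtures of product distributions (Feng et al., 2026; Fu, 2026; Bhattacharyya et al., 2026). This involves a difference with more than two terms, so those results and ours are incomparable.

Our algorithm compresses a weighted set of prefixes layer by layer, as Feng et al. (2024), Fu (2026), and Bhattacharyya et al. (2026) do. The scores that guide it are bounds on sensitivities in the sense of Langberg & Schulman (2010). Sensitivity bounds that depend on bit length appear in Varadarajan & Xiao (2012). Claim 13 is a simple case of an inequality for directed graphs from online learning (Alon et al., 2013). Our new step is to derive small total sensitivity from the absence of spikes. Condition (O3) describes separable permutations (Bose et al., 1998), and the lexicographic description of complementary convex sets goes back to Hammer (1955).

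### 1.3 PAPER ORGANIZATION

Section 2 sets up notation and basic facts. Section 3 proves Proposition 2, and Section 4 proves Proposition 3 and Theorem 1. Venn diagrams are treated in Section 5, and events in Section 6. Section 7 lists open problems, and Appendix A contains pseudocode.

## 2 PRELIMINARIES

An FPTAS for $f$ is a deterministic algorithm that outputs a value in $[f/(1+\varepsilon),(1+\varepsilon)f]$ in time polynomial in the input length and $1/\varepsilon$. We assume $\varepsilon\le1$. All implicit constants may depend on $F$.

### 2.1 PROFILES

Fix a list $\varphi_1,\dots,\varphi_m$ of monomials that contains those in the leaves of $F$ and the coordinates $y_1,\dots,y_k$. The *profile* of $y$ is $L(y):=(\ln\varphi_s(y))_{s\in[m]}$. We set $\Lambda(v):=L(v)-L(1,\dots,1)$, so that
$$L(yv)=L(y)+\Lambda(v).$$
For any $u\in\mathbb R^m$, let $G(u)$ be the value of the formula when each $\varphi_s$ is replaced by $e^{u_s}$. Then $F(y)=G(L(y))$. Note that $G$ is also defined at vectors that are not profiles.

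For $\lambda\ge1$, reals $w$ and $w'$ are *$\lambda$-close* if $|w-w'|\le\ln\lambda$ and $w'=\rho w$ for some $\rho\in[1/\lambda,\lambda]$. Vectors are $\lambda$-close if they are so in every coordinate. This relation is symmetric.

**Lemma 8.** *There is an integer $D\ge1$ such that $G(u')\le\lambda^DG(u)$ whenever $u$ and $u'$ are $\lambda$-close.*

*Proof.* We use induction on the formula. Since
$$e^w-1=w\int_0^1e^{zw}\,dz, \tag{2}$$
every leaf satisfies the claim with exponent $2$. By symmetry, a subformula that satisfies the claim vanishes at both vectors or at neither. This handles zero tests and division by zero. For $+$, $\min$, and $\max$ we take the larger of the two exponents. For $\times$ and $\div$ we take their sum. ☐

In particular, $G$ is continuous on each set of vectors that have a given sign pattern in $\{-,0,+\}^m$.

### 2.2 NEEDLES

It is convenient to reduce a spike to three points. Vectors $u,d\in\mathbb R^m$ are *$K$-separated* if for every $s$ we have $|d_s|\le|u_s|/K$ or $|u_s|\le|d_s|/K$. A *$K$-needle* is a pair of points $(y,v)$ such that

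- $\|\Lambda(v)\|_\infty\le1/K$,
- $L(y)$ and $\Lambda(v)$ are $K$-separated, and
- both $F(yv)$ and $F(y/v)$ are less than $F(y)/K$.

**Lemma 9.** *Let $N\ge2$ and $K\ge4N$. Let $(y,v)$ be a $K$-needle, with $u=L(y)$ and $d=\Lambda(v)$. Suppose that $d'_s=t_sd_s$ for reals $t_s$ of a common sign with $1/2\le|t_s|\le N$. Then*
$$G(u+d')<(2N)^DF(y)/K.$$

*Proof.* Replacing $v$ by $v^{-1}$ if necessary, assume that all $t_s$ are positive. By Lemma 8, it suffices to show that $u+d'$ and $u+d$ are $2N$-close. In each coordinate they differ by at most $N/K\le1/4$.

If $|d_s|\le|u_s|/K$, then both entries equal $u_s$ times a number in $[3/4,5/4]$. Otherwise $u_s=\rho d_s$ with $|\rho|\le1/8$, and the ratio of the entries is $(t_s+\rho)/(1+\rho)\in[1/3,2N]$. ☐

**Lemma 10.** *$F$ is spiky if and only if it has a $K$-needle for every $K$.*

*Proof.* By Lemma 9, a $4N(2N)^D$-needle is an $N$-spike.

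Conversely, let $K\ge2$ be an integer, and let $\Delta$ be the largest $\ell_1$-norm of the exponent vector of a $\varphi_s$. Take a $\Delta K^{2m+1}$-spike $(y,v)$, with $u=L(y)$ and $d=\Lambda(v)$. The vectors $u$ and $td$ fail to be $K$-separated in coordinate $s$ only if $|u_s|/K<t|d_s|<K|u_s|$. This excludes at most one of the $m+1$ values $t=1,K^2,\dots,K^{2m}$. For a value that no coordinate excludes, $(y,v^t)$ is a $K$-needle. ☐

### 2.3 SEMIALGEBRAIC SETS

All semialgebraic sets and functions below are defined over $\mathbb Q$. We use three classical facts (Bochnak et al., 1998; van den Dries, 1998).

1. The first-order theory of the reals has effective quantifier elimination, and so is decidable.
2. Every semialgebraic family of nonempty sets has a semialgebraic choice function.
3. Every semialgebraic function $f$ of one variable satisfies $|f(K)|\le K^{O(1)}$ for large $K$.

## 3 REDUCTION FROM EXACT COVER TO SPIKY SUMS

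We prove Proposition 2. The reduction needs needles whose parameter $K$ is exponential in their bit length, so we construct these first. For an integer matrix $M$ and a positive vector $\tau$, write $\tau^M:=\exp(M\ln\tau)$. This vector is rational whenever $\tau$ is.

**Lemma 11.** *It is decidable whether $F$ is spiky. If it is, then there are a set $J\subseteq[m]$ and an integer matrix $M$ with linearly independent columns for which the following hold.*

1. *We have $\Lambda_s(\tau^M)=0$ for all $s\in J$ and all positive $\tau$.*
2. *Given a sufficiently large integer $K$, one can compute in time $\mathrm{poly}(\log K)$ rational $y$ and $\tau$ such that $(y,\tau^M)$ is a $K$-needle and $\Lambda_s(\tau^M)\ne0$ for all $s\notin J$.*

*Proof.* The formula defines $F$ as a semialgebraic function on $\mathbb R^k_{>0}$. Write $\langle w\rangle:=\tanh(|w|/2)=|e^w-1|/(e^w+1)$. For $I,J\subseteq[m]$ and real $K\ge2$, let $\mathcal N_{I,J}(K)$ be the set of pairs $(y,v)$ of positive real vectors that satisfy the following conditions, where $u=L(y)$ and $d=\Lambda(v)$.

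- (a) $u_s=0$ exactly for $s\in I$, and $d_s=0$ exactly for $s\in J$.
- (b) $|e^{d_s}-1|<1/(2K)$ for all $s$.
- (c) $K\langle d_s\rangle<\langle u_s\rangle$ or $K\langle u_s\rangle<\langle d_s\rangle$ for all $s\notin I\cup J$.
- (d) $KF(yv)<F(y)$ and $KF(y/v)<F(y)$.

These conditions are semialgebraic in $(y,v,K)$, and the sets shrink as $K$ grows. Since $\tanh$ is concave on $[0,\infty)$, every rational member of $\mathcal N_{I,J}(K)$ is a $K$-needle. Since $\min(|w|,1)/3\le\langle w\rangle\le|w|/2$, every $4K$-needle belongs to some $\mathcal N_{I,J}(K)$.

Call $I$ *solvable* if the equations $\varphi_s(y)=1$, for $s\in I$, have a positive rational solution $y_I$. This is decidable. For each prime that occurs in a coefficient, the equations give a linear system over $\mathbb Z$ in the exponents of that prime in $y_1,\dots,y_k$.

Let $M_I$ be an integer matrix whose columns form a basis of the space orthogonal to the exponent vectors of the $\varphi_s$ with $s\in I$. For solvable $I$, the substitution $y=y_I\,\xi^{M_I}$, $v=\tau^{M_J}$ parametrizes all real solutions of the equations in (a).

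We claim that $\mathcal N_{I,J}(K)$ is open in the parameters $(\xi,\tau)$. For $s\in I\cap J$, the numbers $u_s\pm d_s$ vanish identically. For all other $s$, they are nonzero by (a) and (c). So the sign patterns of $u$ and $u\pm d$ are locally constant, and the three values of $F$ in (d) vary continuously. This proves the claim.

A nonempty open set contains a rational point. By Lemma 10, $F$ is therefore spiky if and only if, for some solvable $I$ and some $J$, the set $\mathcal N_{I,J}(K)$ is nonempty for every $K$. For each $I$ and $J$ this is a first-order sentence, so we can decide it.

Now fix such $I$ and $J$, and put $M:=M_J$. Choose semialgebraically in $K$ a ball that lies inside the open parameter set. For large $K$, the coordinates of its center and the inverse of its radius are at most $K^{O(1)}$. By quantifier elimination, we can compare a coordinate of the center with a rational number $z$ by evaluating a fixed set of polynomials at $(K,z)$. Binary search thus finds a rational point of the ball in time $\mathrm{poly}(\log K)$. ☐

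*Proof of Proposition 2.* We reduce from Exact Cover (Karp, 1972). Let $S_1,\dots,S_n\subseteq[q]$ be an instance. For $x\in\{0,1\}^n$, put
$$\kappa_r(x):=|\{j:x_j=1,\ r\in S_j\}|-1,\qquad t(x):=\sum_{r=1}^q\kappa_r(x)(n+1)^{r-1}.$$
Since $|\kappa_r(x)|\le n$, we have $|t(x)|<(n+1)^q$, and $t(x)=0$ if and only if $x$ selects an exact cover.

Let $N:=2(n+1)^q$ and $R:=2^{2\lceil n^c\rceil}$. Take $K\ge4N(2N)^D2^nR$ of polynomial bit length and large enough for Lemma 11. That lemma gives a $K$-needle $(y,v)$ with $v=\tau^M$. Put $u=L(y)$ and $d=\Lambda(v)$.

The powers $v^{(n+1)^{r-1}}$ have too many bits, so we replace them by points $z_1,\dots,z_q$ with
$$\big|\Lambda_s(z_r)-(n+1)^{r-1}d_s\big|\le\frac{|d_s|}{2nq}\qquad\text{for all } s\in[m]. \tag{3}$$
We take $z_r=\tau_r^M$, where $\tau_r$ is a rational approximation of $\tau^{(n+1)^{r-1}}$. For $s\in J$, both sides of (3) are zero. For $s\notin J$, the number $e^{d_s}$ is a rational other than $1$ of polynomial bit length, so polynomially many bits of precision suffice. Since $M$ has independent columns, $\|\ln\tau\|_\infty=O(1/K)$. The required powers of $\tau$ therefore lie between positive constants, and repeated squaring with rounding computes $\tau_r$ in polynomial time.

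Let $a_j:=\prod_{r\in S_j}z_r$. Give $P_i$ the Bernoulli parameters $a_{j,i}/(1+a_{j,i})$, for $j\in[n]$. They lie in $[1/3,2/3]$, because $|\ln a_{j,i}|\le N/K\le1/4$. Setting $c_i:=y_i\prod_j(1+a_{j,i})/\prod_rz_{r,i}$, we get
$$\big(c_1P_1(x),\dots,c_kP_k(x)\big)=y\prod_{r=1}^qz_r^{\kappa_r(x)}.$$

If $x$ selects an exact cover, then this point is exactly $y$. Otherwise, by (3), its profile is $u+d'$, where $d'_s=t_sd_s$ and $|t_s-t(x)|\le1/2$. Since $t(x)$ is a nonzero integer, Lemma 9 shows that $x$ contributes less than $F(y)/(2^nR)$.

Thus the sum (1) is at least $F(y)$ if an exact cover exists, and less than $F(y)/R$ otherwise. The number $F(y)$ is positive and can be computed exactly. An approximation within a factor of $\sqrt R$ distinguishes the two cases. ☐

**Remark 12.** The problem #MinPMFAtLeast uses the same threshold for $P$ and $Q$, and it remains hard under this restriction. It is NP-complete to decide whether positive integers $a_1,\dots,a_n$ can be split into two parts with equal products (Ng et al., 2010). We may assume that $\prod_ja_j$ is a square. Give $P$ the parameters $a_j/(1+a_j)$ and $Q$ the parameters $1/(1+a_j)$. Then $P(x)Q(x)=C^2$ for all $x$, where $C=\sqrt{\prod_ja_j}\,/\prod_j(1+a_j)$. So $\min(P(x),Q(x))\ge C$ holds exactly when $x$ describes such a split.

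## 4 ESTIMATING SUMS WITHOUT SPIKES

We prove Proposition 3. Throughout this section $F$ is not spiky. By Lemma 10, we may fix an integer $K\ge4$ for which $F$ has no $K$-needle.

Let $B\ge1$ be an integer. A *weighted list* $A$ is a finite nonempty list of points $a$ with positive integer weights $w(a)$ whose sum is at most $2^B$. A point $y$ is *admissible* for $A$ if every $\varphi_s(ya)$, with $a\in A$, is a ratio of positive integers that are at most $2^B$. We only consider lists that have an admissible point. Define
$$\Phi_A(y):=\sum_{a\in A}w(a)F(ya).$$
Our goal is to shorten $A$ while nearly preserving $\Phi_A(y)$ for all admissible $y$.

### 4.1 BOUNDING THE CONTRIBUTION OF A POINT

We start with a fact about directed graphs.

**Claim 13.** *Consider a directed graph with a loop at every vertex and at least one arc between any two vertices. Let the vertices have positive integer weights with sum at most $2^B$, and let $W(a)$ be the total weight of the out-neighbors of $a$. Then $\sum_aw(a)/W(a)\le4(B+1)$.*

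*Proof.* For $0\le j\le B$, let $U_j:=\{a:2^j\le W(a)<2^{j+1}\}$. Counting the arcs inside $U_j$ gives
$$\tfrac12w(U_j)^2\le\sum_{a\in U_j}w(a)W(a)\le2^{j+1}w(U_j).$$
Hence $w(U_j)\le2^{j+2}$, and $U_j$ contributes at most $4$ to the sum. ☐

**Lemma 14** (Scores)**.** *In time polynomial in $B$ and the bit length of $A$, one can compute rational scores $\sigma(a)$ with the following properties.*

1. *We have $w(a)F(ya)\le\sigma(a)\Phi_A(y)$ for every $a\in A$ and every admissible $y$.*
2. *We have $\sum_a\sigma(a)=O(B^{2m+1})$.*
3. *We have $2^{-B}\le\sigma(a)/w(a)\le O(B^m)$ for every $a\in A$.*

*Proof.* Let $\Gamma:=\{0\}\cup\{\pm\ln(1+2^j):j\in\mathbb Z,\ |j|\le B\}$. If $y$ is admissible, then each $e^{|L_s(ya)|}-1$ is zero or lies in $[2^{-B},2^B]$. So $L(ya)$ is $2$-close to some $\bar u\in\Gamma^m$. For every $\bar u\in\Gamma^m$ we define a coloring of $A$ and a directed graph on $A$.

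*The coloring.* For each $s$, the color of $a$ records an integer within distance $1$ of $2K\Lambda_s(a)$. If $\bar u_s\ne0$, it also records the residue modulo $8K^2+2$ of an integer within distance $1$ of $4K\Lambda_s(a)/|\bar u_s|$. Such integers can be found by evaluating logarithms to polynomially many bits. Since an admissible point exists, the values $\Lambda_s(a)$ lie in an interval of length $2B$. So there are $O(B^m)$ colors.

Suppose that $a$ and $b$ have the same color, and let $d:=\Lambda(b/a)$. Then $\|d\|_\infty\le1/K$. If $\bar u_s\neq0$, then the two integers with equal residues either coincide or differ by at least $8K^2+2$. In the first case $|d_s|\le|\bar u_s|/(2K)$, and in the second $|d_s|\ge2K|\bar u_s|$. Hence $\bar u$ and $d$ are $2K$-separated.

*The graph.* Let $C:=6^DK$. Draw an arc $a\to b$ if $a$ and $b$ have the same color and
$$G(\bar u+\Lambda(b/a))\ge G(\bar u)/C.$$
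This test uses only rational arithmetic. Every vertex has a loop. Call $\bar u$ *good* if any two points of the same color are joined by at least one arc. Let $W_{\bar u}(a)$ be the weight of the out-neighbors of $a$, and set
$$\sigma(a):=C^2\sum_{\bar u\text{ good}}\frac{w(a)}{W_{\bar u}(a)}.$$
Applying Claim 13 to each color class of each good $\bar u$ gives item 2.

*Correctness.* Let $z$ be a point, and suppose that $u:=L(z)$ is $2$-close to $\bar u\in\Gamma^m$. Let $a$ and $b$ have the same color, and put $d=\Lambda(b/a)$. Then $u$ and $d$ are $K$-separated.

Moreover, $u+d$ and $\bar u+d$ are $3$-close. Their entries differ by at most $\ln2$. If $|d_s|\le|\bar u_s|/(2K)$, then the two entries equal $\bar u_s$ times numbers in $[3/8,17/8]$ and $[7/8,9/8]$, respectively. Otherwise both equal $d_s$ times a number in $[3/4,5/4]$. The same holds with $-d$ in place of $d$.

The pair $(z,b/a)$ meets the first two conditions for a $K$-needle, so it fails the third. Thus $G(u\pm d)\ge G(u)/K$ for at least one choice of sign. For that sign, two applications of Lemma 8 give $G(\bar u\pm d)\ge G(\bar u)/C$. So $a\to b$ or $b\to a$, and $\bar u$ is good. In the other direction, Lemma 8 shows that
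$$a\to b\quad\text{implies}\quad F(zb/a)=G(u+d)\ge\frac{G(u)}{6^DC}\ge\frac{F(z)}{C^2}.$$

Now let $y$ be admissible and $a\in A$. Apply the above to $z=ya$. The corresponding $\bar u$ is good, and every out-neighbor $b$ of $a$ satisfies $F(yb)\ge F(ya)/C^2$. Therefore $\Phi_A(y)\ge W_{\bar u}(a)F(ya)/C^2$, which gives item 1. Item 3 holds because at least one $\bar u$ is good and $1\le W_{\bar u}(a)\le2^B$. ☐

### 4.2 COMPRESSING A WEIGHTED LIST

**Lemma 15** (Compression)**.** *Let $0<\eta\le1$ be rational. In time polynomial in $B$, $1/\eta$, and the bit length of the input, one can compute a weighted list $A'$ of $(B/\eta)^{O(m^2)}$ points of $A$, with the same total weight as $A$, such that*
$$|\Phi_{A'}(y)-\Phi_A(y)|\le\eta\,\Phi_A(y)\qquad\text{for every } y \text{ that is admissible for } A.$$

*Proof.* Put $\delta:=\eta/2^D$, and let
$$\Theta:=\{0\}\cup\{\pm\ln(1+(1+\delta)^j):j\in\mathbb Z,\ |j|\le\lceil B/\delta\rceil\},\qquad\gamma:=\frac{\delta}{2m|\Theta|}.$$
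For admissible $y$, each $L_s(ya)$ is zero or lies between two consecutive nonzero elements of $\Theta$ of the same sign. Any two numbers in such a range are $(1+\delta)$-close. Hence $L_s(ya)$ and $L_s(yb)$ are $(1+\delta)$-close whenever the closed interval between them avoids $\Theta$.

Compute the scores of Lemma 14. For each $s$, sort the distinct values $\varphi_s(a)$. Divide them greedily into *runs* of consecutive values, so that each run is a single value or carries a total score of at most $\gamma$. Two adjacent runs together carry more than $\gamma$, so there are $O(B^{2m+1}/\gamma)$ runs.

Put two points in the same *group* if they lie in the same run for every $s$ and have the same value of $\lfloor\log_2(\sigma(a)/w(a))\rfloor$. By item 3 of Lemma 14, there are $(B/\eta)^{O(m^2)}$ groups. To form $A'$, keep one point $a_U$ of each group $U$ and give it the weight $w(U)$.

Fix an admissible $y$. Call a run for coordinate $s$ *cut* if it has more than one value and the interval spanned by its numbers $L_s(ya)$ meets $\Theta$. These intervals are disjoint, so at most $|\Theta|$ runs are cut for each $s$. The groups that lie in some cut run therefore have a total score of at most $m|\Theta|\gamma=\delta/2$.

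Such a group $U$ contributes at most $\sigma(U)\Phi_A(y)$ to $\Phi_A(y)$. Its contribution to $\Phi_{A'}(y)$ is
$$w(U)F(ya_U)\le w(U)\frac{\sigma(a_U)}{w(a_U)}\Phi_A(y)\le2\sigma(U)\Phi_A(y).$$
Both contributions are nonnegative, so these groups cause a total error of at most $\delta\Phi_A(y)$.

In every other group, the profiles $L(ya)$ are pairwise $(1+\delta)$-close. By Lemma 8, these groups cause a total error of at most $((1+\delta)^D-1)\Phi_A(y)\le(2^D-1)\delta\Phi_A(y)$. The two errors add up to at most $\eta\Phi_A(y)$. ☐

### 4.3 PROOF OF THEOREM 1

*Proof of Proposition 3.* Let the layers be $0,\dots,n$, and delete all nodes that lie on no source-to-sink path. Choose $B$, polynomial in the input length, so that $2^B$ bounds the number of source-to-sink paths, as well as the numerator and denominator of each $\varphi_s$ at the label of each such path. Put $\eta:=\varepsilon/(4n)$.

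We compute a weighted list $A_\nu$ for every node $\nu$. At the source, it is the point $(1,\dots,1)$ with weight $1$. At any other node $\nu$, we take each edge $\mu\to\nu$ and multiply the points of $A_\mu$ by its label. We concatenate the resulting lists and apply Lemma 15.

By induction, every point of $A_\nu$ is the label of a path from the source to $\nu$, and the total weight is the number of such paths. This also holds before compression. So the label of every path from $\nu$ to the sink is admissible.

Let $H_j$ be the sum of $\Phi_{A_\nu}(y)$ over all nodes $\nu$ in layer $j$ and all paths from $\nu$ to the sink, where $y$ is the label of the path. Then $H_0$ is the desired sum, and $H_n$ can be computed from the list at the sink. Extending the lists by one layer preserves this quantity, and compression changes each term by a factor in $[1-\eta,1+\eta]$. Hence
$$\frac{H_0}{1+\varepsilon}\le(1-\eta)^nH_0\le H_n\le(1+\eta)^nH_0\le(1+\varepsilon)H_0.$$
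All lists have polynomially many points, and all points and weights have polynomial bit length. So the running time is polynomial. ☐

*Proof of Theorem 1.* Combine Proposition 2, Proposition 3, and Lemma 11. ☐

**Remark 16.** For the area of a family $\mathcal F$, and in particular for $d_{\mathrm{TV}}$ and $s_{\mathrm{TV}}$, the marginals may also contain zeros. The area is an integer multiple of $1/Z$, where $Z$ is the product of all denominators in the input. Replacing each $P_i$ by $P_i'$ changes it by at most $\sum_ic_i\|P_i-P_i'\|_1$. So we can make all marginals positive, using polynomially many bits, while changing the area by at most $\varepsilon/(10Z)$. We then run the FPTAS with accuracy $\varepsilon/10$, and output zero if the estimate is below $1/(2Z)$.

## 5 ESTIMATING AREAS IN A VENN DIAGRAM

We prove Theorem 4 and Corollary 5. Note that $F_{\mathcal F}(y)$ is the measure of the set of heights $h>0$ with $\{i:y_i\ge h\}\in\mathcal F$.

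*Proof of Theorem 4.* By Theorem 1, it suffices to show that $F=F_{\mathcal F}$ is spiky if and only if $\mathcal F$ has an obstruction.

*From an obstruction to spikes.* Apply (O3) repeatedly to obtain a binary tree whose leaves are the blocks. Give the root depth $1$, so that every internal node has depth at most $k-1$. Let $\theta>0$ be a small rational, and start with $y=v=(1,\dots,1)$.

Consider an internal node of depth $\ell$. Let $X$ and $Y$ be the unions of its two parts, where $X$ comes first in the first order.

- If $Y$ comes first in the second order, multiply $v_i$ by $1+\theta^\ell$ for all $i\in X$.
- Otherwise (O2) gives $X\subseteq S$ or $Y\cap S=\emptyset$. If $X\subseteq S$, multiply $y_i$ by $1+\theta^\ell$ for all $i\in X$. If not, divide $y_i$ by $1+\theta^\ell$ for all $i\in Y$.

After treating all nodes, multiply $y_i$ by $1+\theta^k$ for all $i\in S$. Set $y_i:=\theta^{k+1}$ for all $i$ outside the blocks.

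Now $y_i\ge1+\theta^k$ on $S$ and $y_i\le1$ off $S$, so $F(y)\ge\theta^k$. Let $0<|t|\le K$. The point $yv^t$ is constant on each block. If two blocks are separated at a node of depth $\ell$, then the logarithm of the ratio of their values is $t\theta^\ell$ in the first case above and $\theta^\ell$ in the second, up to an error of $O(K\theta^{\ell+1})$.

For small $\theta$, the values therefore decrease along the first order when $t>0$, and along the second when $t<0$. By (O1), no height above $\theta^{k+1}$ contributes to $F(yv^t)$. Thus $F(yv^t)\le\theta^{k+1}$, and $(y,v)$ is a $K$-spike when $\theta$ is small enough.

*From spikes to an obstruction.* Include all ratios $y_i/y_j$ among the $\varphi_s$, and take a sequence of $K$-needles $(y,v)$ with $K\to\infty$. We pass to subsequences freely, so that each of the finitely many quantities below has a fixed sign and a limit in $[-\infty,\infty]$.

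At most $k$ of the terms $g_T(y)$ are nonzero. So there is a fixed $S\in\mathcal F$ with $g:=g_S(y)\ge F(y)/k>0$, and we have $F(yv^{\pm1})=o(g)$.

Add an index $0$ with $y_0=0$ and $v_0=1$, and put $\delta^\pm_{ij}:=|y_iv_i^{\pm1}-y_jv_j^{\pm1}|$. We claim that
$$\delta^-_{ij}=(1+o(1))\,\delta^+_{ij}\qquad\text{and}\qquad\delta^+_{ij}\ge(1-o(1))\,|y_i-y_j|. \tag{4}$$
If one index is $0$, this holds because $v\to(1,\dots,1)$. Otherwise let $\alpha:=\ln(y_i/y_j)$, $\beta:=\ln(v_i/v_j)$, and $\omega:=y_j\int_0^1e^{z\alpha}dz$. By (2), we have $|y_i-y_j|=\omega|\alpha|$. By (2) and separation, $\delta^\pm_{ij}=(1+o(1))\,\omega\max(|\alpha|,|\beta|)$. This proves (4).

Declare $i$ and $j$ equivalent if $\delta^+_{ij}=o(g)$. Let the blocks be the equivalence classes other than that of $0$. If $i\in S$ and $j\notin S$, then $y_i-y_j\ge g$. So $S$ is a union of blocks, by (4).

At each of the points $yv$ and $y/v$, the classes have diameter $o(g)$ and mutual distance $\Omega(g)$. Ordering the blocks by decreasing value at these two points gives two orders. The union $T$ of a nonempty initial segment has $g_T=\Omega(g)$ at the corresponding point. So $T\notin\mathcal F$, which is (O1). If $i$ precedes $j$ in both orders, then multiplying the two inequalities gives $y_i>y_j$. This is impossible for $i\notin S$ and $j\in S$, which gives (O2).

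For (O3), take at least two blocks and one index $i$ from each. The points $(\ln y_i,\ln v_i)\in\mathbb R^2$ are distinct. Translate and rescale them to contain the origin and have diameter $1$, and pass to the limit. By separation, any two limit points agree in a coordinate. So all limit points lie on one horizontal or vertical line, and they are not all equal. Cut this line between two consecutive limit points. The two orders are determined by the values $\ln y_i\pm\ln v_i$, so in each order one side of the cut comes entirely before the other. ☐

*Proof of Corollary 5.* For item 1, (O1) forces the size of every block to be divisible by $r$. The same then holds for $S$, so $S\notin\mathcal F$. Hence there is no obstruction.

For item 2, the union of all blocks strictly contains $S$, by (O1). So there is no obstruction when $t=k$.

If $t=1$, then $S$ is a singleton block. The first blocks of the two orders have size at least $2$ by (O1), and they are distinct by (O2). Hence an obstruction requires $k\ge5$. If $t=k-1$, then the element outside $S$ is a singleton block. The same argument applied to the last blocks gives $k\ge5$.

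It remains to exhibit obstructions. Three blocks in opposite orders always satisfy (O2) and (O3).

- For $t=1$ and $k\ge5$, take blocks of sizes $2,1,2$, and let $S$ be the middle block.
- For $t=k-1$ and $k\ge5$, take sizes $2,1,k-3$, and let $S$ be the union of the outer blocks.
- For $2\le t\le k-2$, take sizes $1,2,1$, and let $S$ be the middle block. If $t>2$, place a further block of size $t-2$ first in both orders and add it to $S$.

In each case no initial segment has size $t$.

For item 3, let $\mathcal F=\{S\}$ with $S\ne[k]$, and again use three blocks in opposite orders. If $|S|=1$, place $S$ between two other singletons. Otherwise split $S$ into two blocks, and place an element outside $S$ between them. ☐

## 6 ESTIMATING AN EVENT AND ITS COMPLEMENT

We prove Theorem 6 and Corollary 7. For $K\ge3$, the functions $y_i\mathbf 1_E(y)$ and $\mathbf 1_E(y)$ have the same $K$-spikes, because $y_i$ changes by a factor of at most $e$ along the progression. So the complexity of the probability of $E$, under any $P_i$, depends only on whether $\mathbf 1_E$ is spiky. If the complement of $E$ is convex in the coordinates $\ln y$, then $\mathbf 1_E$ is not spiky.

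*Proof of Theorem 6.* A lexicographic event and its complement are both convex in the coordinates $\ln y$. This proves the first statement.

For the second, suppose that neither $\mathbf 1_E$ nor $1-\mathbf 1_E$ is spiky. We show that $E$ is lexicographic. For $w\in\mathbb R^k$, let $\chi(w):=\mathbf 1_E(e^w)$. The comparisons in $E$ define an arrangement of rational hyperplanes through the origin, and $\chi$ is constant on each of its relatively open cells. We first prove:

$(\ast)$ *If $\chi$ has the same value at both ends of a line, then it is constant on that line.*

Suppose instead that $\chi(w+td)\neq\chi(w)$ whenever $|t|$ is large. This property depends only on the cells of $w$ and $d$, so we may take both vectors to be integral. After multiplying $d$ by a large integer, it holds for all $|t|\ge1$. For small rational $\theta>0$, the points $y=(1+\theta)^w$ and $v=(1+\theta)^d$ then form a $K$-spike of $\mathbf 1_E$ or of $1-\mathbf 1_E$. As $K$ is arbitrary, this is a contradiction.

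Next we show that $\chi$ is monotone along every line. For a line through the origin this is immediate from $(\ast)$. Any other line projects radially onto an open half of the unit circle in the plane that it spans. Every open half of this circle arises from a line. On the circle, $\chi$ has finitely many discontinuities. Call one a *jump* if the two one-sided limits differ.

By $(\ast)$, if an open half-circle contains an even number of jumps, then $\chi$ is constant on it. So the number of jumps that it contains is zero or odd. As we rotate an open half-circle, this number changes in steps of one, and it does change if there is any jump. It can therefore never be at least $3$, since the next change would make it even and positive.

Thus consecutive jumps are at angular distance at least $\pi$. The total number of jumps is even, so there are none, or there are two antipodal ones. In the first case $\chi$ is constant on the circle. In the second, it is constant on the two open arcs between the jumps. In both cases $\chi$ is monotone on every open half-circle, as claimed.

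It follows that $\chi^{-1}(0)$ and $\chi^{-1}(1)$ are convex. If one is empty, we are done. Otherwise a hyperplane weakly separates them. As they cover the space, $\chi$ equals $1$ on one open side and $0$ on the other. The hyperplane must belong to the arrangement, so it is defined by a monomial $\psi_1$. Repeating the separation step inside this hyperplane gives $\psi_2$, and so on. ☐

*Proof of Corollary 7.* Let $E$ be the event that $j$ is the first index that maximizes $y_j$. It is convex in the coordinates $\ln y$, so $1-M_{ij}$ has an FPTAS.

For hardness, take two other indices $a$ and $b$. Set $y_j=1+\theta^2$ and $y_a=y_b=1$, and set all other coordinates to $1/2$. Set $v_a=1+\theta$ and $v_b=1/(1+\theta)$, and set all other coordinates to $1$. For $0<\theta<1$, we have $yv^t\in E$ for an integer $t$ exactly when $t=0$. So $\mathbf 1_E$ is spiky. ☐

## 7 CONCLUSION

For comparison formulas, the absence of spikes decides whether a sum over product distributions can be approximated. This one condition accounts for the tractability of total variation distance and statistical similarity, and for the hardness of #MinPMFAtLeast.

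Two questions remain. First, our formulas subtract only one monomial from another. It would be interesting to classify all piecewise linear functions, which would include quantities defined by mixtures. Second, our running time has an exponent of order $m^2$, where $m$ is the number of monomials. We have not tried to optimize it, and we do not know the best possible dependence on the formula.

## REFERENCES

Mahmoud Abo Khamis, Sungjin Im, Benjamin Moseley, Kirk Pruhs, and Alireza Samadian. Approximate aggregate queries under additive inequalities. arXiv:2003.10588, 2020.

Noga Alon, Nicolò Cesa-Bianchi, Claudio Gentile, and Yishay Mansour. From bandits to experts: A tale of domination and independence. In *Proc. of NIPS*, 2013.

Anonymous. Estimating statistical similarity between product distributions. Manuscript under double-blind review, n.d.

Arnab Bhattacharyya, Sutanu Gayen, Kuldeep S. Meel, Dimitrios Myrisiotis, A. Pavan, and N. V. Vinodchandran. On approximating total variation distance. In *Proc. of IJCAI*, 2023.

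Arnab Bhattacharyya, Sutanu Gayen, Kuldeep S. Meel, Dimitrios Myrisiotis, A. Pavan, and N. V. Vinodchandran. Algorithms and hardness for estimating statistical similarity. arXiv:2502.10527, 2025.

Arnab Bhattacharyya, Graham Cormode, Yucheng Fu, and Kuldeep S. Meel. Total variation distance estimation through domain reduction. arXiv:2609.18707, 2026.

Jacek Bochnak, Michel Coste, and Marie-Françoise Roy. *Real Algebraic Geometry*. Springer, 1998.

Prosenjit Bose, Jonathan F. Buss, and Anna Lubiw. Pattern matching for permutations. *Inf. Process. Lett.*, 65, 1998.

Lou van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

Weiming Feng, Heng Guo, Mark Jerrum, and Jiaheng Wang. A simple polynomial-time approximation algorithm for the total variation distance between two product distributions. *TheoretiCS*, 2, 2023.

Weiming Feng, Liqiang Liu, and Tianren Liu. On deterministically approximating total variation distance. In *Proc. of SODA*, 2024.

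Weiming Feng, Yucheng Fu, Minji Yang, and Anqi Zhang. On computing total variation distance between mixtures of product distributions. arXiv:2605.03839, 2026.

Yucheng Fu. On deterministically computing total variation distance via zonotope compression. arXiv:2609.24235, 2026.

Parikshit Gopalan, Adam Klivans, and Raghu Meka. Polynomial-time approximation schemes for knapsack and related counting problems using branching programs. arXiv:1008.3187, 2010.

Preston C. Hammer. Maximal convex sets. *Duke Math. J.*, 22, 1955.

Richard M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*. Plenum, 1972.

Michael Langberg and Leonard J. Schulman. Universal ε-approximators for integrals. In *Proc. of SODA*, 2010.

C. T. Ng, M. S. Barketau, T. C. E. Cheng, and Mikhail Y. Kovalyov. "Product Partition" and related problems of scheduling and systems reliability: Computational complexity and approximation. *Eur. J. Oper. Res.*, 207, 2010.

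Daniel Štefankovič, Santosh Vempala, and Eric Vigoda. A deterministic polynomial-time approximation scheme for counting knapsack solutions. *SIAM J. Comput.*, 41, 2012.

Kasturi Varadarajan and Xin Xiao. A near-linear algorithm for projective clustering integer points. In *Proc. of SODA*, 2012.

## A PSEUDOCODE

**Algorithm 1** Compress (Lemmas 14 and 15).

```
Require: A weighted list A, the bound B, and an accuracy η.
Ensure:  A short list that preserves Φ_A(y) up to relative
         error η for every admissible y.
σ(a) ← 0 for all a in A
for each ū in Γ^m do
    color A and draw the arcs as in Lemma 14
    if any two points of the same color are joined by an arc then
        σ(a) ← σ(a) + C² · w(a) / W_ū(a) for all a in A
    end if
end for
for s ← 1, ..., m do
    divide the sorted values φ_s(a) into runs, each of which
    is a single value or has total score at most γ
end for
group the points by their m runs and by ⌊log₂(σ(a)/w(a))⌋
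return one point of each group, with the weight of the group
```

**Algorithm 2** The FPTAS (Proposition 3).

```
Require: A labeled graph with layers 0, ..., n, and an accuracy ε.
Ensure:  A (1+ε)-approximation of PathSum_F.
delete the nodes on no source-to-sink path, and compute B
A_source ← the point (1, ..., 1) with weight 1
for j ← 1, ..., n do
    for each node ν in layer j do
        A ← the empty list
        for each edge μ → ν, with label z, do
            append a·z with weight w(a) to A, for all a in A_μ
        end for
        A_ν ← Compress(A, B, ε/(4n))
    end for
end for
return the sum of w(a)·F(a) over all a in A_sink
```
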